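\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\keff}{k_{\rm eff}}

\title{Hyperparameter Free Compressive Sensing with the Iterative Adaptive Approach: Sample Complexity, High SNR Consistency and Non-Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The iterative adaptive approach (IAA) is a standard estimator for underdetermined regression in radar, array processing and spectral analysis. It uses neither the noise variance nor the sparsity, and it has no tuning parameter. To our knowledge it has had no recovery guarantee, and its global convergence has been an open question. This article determines when IAA works for real and complex Gaussian designs with $n$ rows and $p\geq Cn$ columns. Recovery of all $k_0$-sparse vectors takes $n\asymp\sqrt{k_0p}$ measurements, far more than the usual $k_0\log(p/k_0)$. For an individual sparse vector the same law holds, in both directions, with $k_0$ replaced by the largest number of entries in one octave of magnitude. Above the threshold, the error falls geometrically to the noise level, and IAA yields finite SNR support recovery and high SNR consistency. Below it, the error stays bounded away from zero at all iterations, even without noise. We also derive the exact large system limit of every iteration. For entries of equal magnitude the limit is a quadratic map, and the transition is at $n=\frac12\sqrt{k_0p}$. Finally, we exhibit an open set of $2\times 11$ problems on which IAA oscillates forever.
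\end{abstract}

\section{Introduction}
We study the regression model
\begin{equation}\label{model}
y=X\beta+w
\end{equation}
over $\F=\mathbb{R}$ or $\mathbb{C}$. The design matrix $X\in\F^{n\times p}$ has columns $x_1,\dots,x_p$, and $n<p$. The vector $\beta$ has support $\cS$ of size $k_0\geq1$, and $\beta_{min}=\min_{j\in\cS}|\beta_j|$. Gaussian noise means that $w$ has independent centred Gaussian entries of variance $\sigma^2$, circular if $\F=\mathbb{C}$. Most guarantees for estimating $\beta$ or $\cS$ concern algorithms that are given $k_0$ or $\sigma^2$. Users seldom know either number, so they often prefer algorithms that need no tuning. This article analyses one of the most widely used of these.

\subsection{Notations used}
$A^*$ is the conjugate transpose and $A^\dagger$ the pseudo inverse. $\|\cdot\|$ is the Euclidean or operator norm, and $\circ$ is the entrywise product. $X_J$ and $\beta_J$ are restrictions to an index set $J$. $P_J$ projects onto the span of $X_J$, and $P_J^\perp=I-P_J$. The letters $c,C$ denote positive absolute constants that may change between occurrences. $O(a)$ is a scalar, vector or matrix of norm at most $Ca$. Throughout,
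\[
\theta=\frac{p}{n^2},\qquad \chi=2\ \text{ if }\F=\mathbb{R},\qquad \chi=1\ \text{ if }\F=\mathbb{C}.
\]
A \emph{Gaussian design} has independent standard Gaussian columns, each rescaled to unit norm.

\subsection{Hyperparameter free recovery in linear regression}
{\bf Definition 1:-} A support estimate $\hat{\cS}$ is high SNR consistent (HSC) if, for fixed $X$ and $\beta$ and Gaussian noise, $\mathbb{P}(\hat{\cS}\neq\cS)\to0$ as $\sigma^2\to0$.

Kallummil and Kalyani \cite{kk} showed that orthogonal matching pursuit (OMP) can be made HSC without $k_0$ or $\sigma^2$. Their residual ratio minimization (RRM) rule has no hyperparameter. They observed that the established hyperparameter free methods, namely SPICE, its variants and sparse Bayesian learning (SBL), lacked both finite sample support guarantees and HSC results.

The SPICE family consists of SPICE, LIKES, SLIM and IAA \cite{wspice}. The first three decrease explicit cost functions. SPICE is equivalent to convex programs of square root LASSO type \cite{rojas,babu}, for which there is a statistical theory \cite{belloni}. LIKES shares its cost with SBL, whose algorithms and large system behaviour are studied in \cite{ament,yu,xiao}.

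IAA \cite{yardibi} is the exception. It is used in source localization, MIMO radar imaging \cite{roberts} and missing data recovery \cite{miaa}, but it is not known to decrease any cost. A local convergence analysis appears in \cite{roberts}. We know of no result that says whether IAA converges from its standard initialization, which signals it recovers, or how many measurements it needs.

\subsection{Contribution of this article}
We answer the last two questions for Gaussian designs with $p\geq Cn$, and we answer the first in the negative.
\begin{enumerate}
\item We define an effective sparsity $\keff\leq k_0$, which counts the entries of comparable magnitude. For every $\beta$ with $k_0\leq cn/\log(p/n)$, IAA recovers $\beta$ stably if $n\geq C\sqrt{\keff\,p}$. It never approaches $\beta$ if $n\leq c\sqrt{\keff\,p}$ (Theorem~\ref{thm:main}).
\item In the first case, IAA followed by a residual ratio rule recovers $\cS$ at finite SNR and is HSC (Theorem~\ref{thm:hsc}).
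\item Each iteration has an explicit large system limit (Theorem~\ref{thm:se}). For equal magnitudes, this limit converges to $\beta$ exactly when $k_0p/n^2<4$ (Theorem~\ref{thm:sharp}).
\item IAA fails to converge on an open set of problems, which includes a two sensor array with one noiseless source (Theorem~\ref{thm:cycle}).
\end{enumerate}
The results concern the unmodified algorithm with its standard initialization.

\subsection{Organization of this article}
Section II describes IAA and the conditions on the design. Section III states the recovery results. Section IV contains numerical examples, including the counterexample to convergence. All proofs are in the appendices.

\section{IAA and Regularity Conditions on the Design}
\begin{table}[h]
\centering
\begin{tabular}{|l|}
\hline
{\bf Input:} $y$ and $X$.\\
{\bf Step 1:-} Set $z^0_j=x_j^*y/\|x_j\|^2$ for $j=1,\dots,p$, and $t=0$.\\
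{\bf Step 2:-} Form $R_t=\sum_{j=1}^p|z_j^t|^2x_jx_j^*$.\\
{\bf Step 3:-} Set $z_j^{t+1}=(x_j^*R_t^{-1}y)/(x_j^*R_t^{-1}x_j)$ for $j=1,\dots,p$.\\
{\bf Step 4:-} Increase $t$ by one and return to Step 2.\\
{\bf Output:} The estimates $z^t$ of $\beta$.\\
\hline
\end{tabular}
\caption{IAA algorithm \cite{yardibi}.}
\label{tab:iaa}
\end{table}

IAA is given in Table~\ref{tab:iaa}. It starts from the matched filter. It then re-estimates each coefficient with a minimum variance filter that treats the other current estimates as interference.

\begin{remark}\label{rem:inv}
Rescaling a column only rescales the corresponding estimate, so unit norm columns entail no loss. Steps 2 and 3 give the same result if one invertible matrix is applied to $y$ and to all columns. Step 1 does too if that matrix is unitary.
\end{remark}

The analysis is deterministic under the following conditions. Here $K$ is the absolute constant obtained in Appendix A.

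{\bf Definition 2:-} Let $0<\epsilon<1/10$, and let $m$ be an integer with $1/(\epsilon^2\theta)\leq m\leq\epsilon n$. A matrix $X$ with unit norm columns is \emph{$(m,\epsilon)$-regular} if:
\begin{itemize}
\item[(R1)] $\|X_J^*X_J-I\|\leq\epsilon$ whenever $|J|\leq3m$.
\item[(R2)] $\|X_J\|^2\leq K\big(1+\frac{|J|}{n}\log\frac{ep}{|J|}\big)$ for every nonempty $J$.
\item[(R3)] $\frac1p\sum_j|x_j^*Ax_j-\frac1n\tr A|\leq\epsilon^2\|A\|$ for every Hermitian $A$.
\item[(R4)] With $\phi(a)=\min(a,1/\epsilon)$, all unit vectors $u,u'$ satisfy
\[
\Big|\frac1p\sum_j\phi(n|x_j^*u|^2)\,\phi(n|x_j^*u'|^2)-1-\chi|u^*u'|^2\Big|\leq40\epsilon .
\]
\end{itemize}
A noise vector $w$ is \emph{spread} if $\|X_J^*w\|\leq\epsilon\|w\|$ whenever $|J|\leq3m$.

Condition (R1) is the restricted isometry property. The bounds on $m$ imply $p\geq n/\epsilon^3$ and $n\geq1/\epsilon$. The zero vector is spread, and being spread does not depend on the noise level.

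\begin{lemma}\label{lem:random}
For each $\epsilon\in(0,1/10)$ there are $c_\epsilon,C_\epsilon>0$ with the following property. Let $p\geq C_\epsilon n$ and $m=\lfloor c_\epsilon n/\log(p/n)\rfloor\geq1$.\\
1). A Gaussian design is $(m,\epsilon)$-regular with probability at least $1-C_\epsilon e^{-c_\epsilon n}$.\\
2). For any fixed $(m,\epsilon)$-regular $X$, Gaussian noise is spread with probability at least $1-C_\epsilon e^{-c_\epsilon n}$.
\end{lemma}
\begin{proof} See Appendix A. \end{proof}

\section{Recovery Guarantees for IAA}
IAA never forms a residual. The next lemma shows that it nevertheless has a hidden one, $r_t\in\F^n$. Apart from a few large terms, $R_t$ is the identity plus a rank one matrix, at a scale set by $\|r_t\|$. The accuracy of this description does not deteriorate with $t$.

\begin{lemma}\label{lem:structure}
There are absolute constants $\epsilon_0,C_1,C_2$ such that the following holds. Let $X$ be $(m,\epsilon)$-regular with $\epsilon\leq\epsilon_0$, let $k_0\leq m$, and let $w$ be spread. Put $\delta=C_2\sqrt\epsilon$. Then every $R_t$ is invertible. Moreover, there are nonzero vectors $r_0=y,r_1,r_2,\dots$ such that, with
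\[
\tau_t=\theta\|r_t\|^2,\qquad u_t=r_t/\|r_t\|,\qquad T_t=\cS\cup\{j:|z^t_j|^2>\epsilon\tau_t\},
\]
the following hold for all $t\geq0$.\\
1). $\|(z^t-\beta)_J\|\leq C_1\|r_t\|$ whenever $|J|\leq2m$, and $|x_j^*r_t|\leq2|z_j^t|$ for all $j$.\\
2). $|T_t|\leq2m$ and
\begin{equation}\label{bulk}
\Big\|\frac1{\tau_t}\sum_{j\notin T_t}|z_j^t|^2x_jx_j^*-I-\chi u_tu_t^*\Big\|\leq\delta .
\end{equation}
3). Both $\|z^t-\beta\|^2$ and $\|z^t_{\cS^c}\|^2$ equal $(1+O(\delta))\,n\tau_t=(1+O(\delta))\frac pn\|r_t\|^2$.
\end{lemma}
\begin{proof} See Appendix B. \end{proof}

\subsection{Sample complexity}
By (\ref{bulk}), the many small estimates outside the support act as white noise of variance $\tau_t$. An entry far above $\sqrt{\tau_t}$ is cancelled by the filters, and an entry far below it causes little interference. The entries near $\sqrt{\tau_t}$ are the ones that sustain this self generated noise. The following quantity counts them.

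{\bf Definition 3:-} The \emph{effective sparsity} of $\beta$ is
\[
\keff=\max_{\tau>0}k_\beta(\tau),\qquad\text{where}\quad k_\beta(\tau)=\sum_{j\in\cS}\frac{4\tau|\beta_j|^2}{(\tau+|\beta_j|^2)^2}.
\]

Each summand is at most one. Hence $1\leq\keff\leq k_0$, and $\keff=k_0$ for equal magnitudes. If $h$ is the largest number of nonzero magnitudes in an interval $[a,2a)$, then summing over octaves gives $\frac89h\leq\keff\leq4h$.

\begin{thm}\label{thm:main}
There are absolute constants $c_0,C_0$ such that, after decreasing $\epsilon_0$ if necessary, the following hold under the hypotheses of Lemma~\ref{lem:structure}.\\
1). If $\keff\,p\leq c_0n^2$, then for all $t\geq0$,
\begin{equation}\label{upper}
\max_{|J|\leq2m}\|(z^t-\beta)_J\|+\sqrt{n/p}\,\|z^t-\beta\|\leq C\big(2^{-t}\|\beta\|+\|w\|\big).
\end{equation}
In particular, $z^t\to\beta$ when $w=0$.\\
2). If $\keff\,p\geq C_0n^2$, then for all $t\geq0$, and even when $w=0$,
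\begin{equation}\label{lower}
\|z^t_{\cS^c}\|^2\geq c\,\frac pn\,\keff\,\beta_{min}^2 .
\end{equation}
\end{thm}
\begin{proof} See Appendix C. \end{proof}

\begin{remark}
Take a Gaussian design with $p\geq Cn$. By Lemma~\ref{lem:random}, with probability at least $1-Ce^{-cn}$, both statements hold simultaneously for all $\beta$ with $k_0\leq cn/\log(p/n)$. In this range, noiseless IAA recovers every $k_0$-sparse vector if $n\geq C\sqrt{k_0p}$. If $n\leq c\sqrt{k_0p}$, it recovers no vector with $k_0$ entries of equal magnitude.
\end{remark}

\subsection{Support recovery and high SNR consistency}
The estimate $z^t$ is not sparse, so a support must be extracted from it. Let $\cS_k$ contain the indices of the $k$ largest $|z^t_j|$, with ties broken by index, and put
\[
RR(k)=\|P^\perp_{\cS_k}y\|\big/\|P^\perp_{\cS_{k-1}}y\| .
\]
We apply to this sequence two rules introduced for OMP: the last small ratio \cite{icml} and the smallest ratio \cite{kk}.

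\begin{thm}\label{thm:hsc}
Let $X$ be $(m,\epsilon)$-regular with $\epsilon\leq\epsilon_0$, let $k_0\leq m$, and let $\keff\,p\leq c_0n^2$. Fix $t\geq\log_2(C\|\beta\|/\beta_{min})$.\\
1). If $w$ is spread and $0<\|w\|\leq c\beta_{min}$, then $\hat k=\max\{k\leq m:RR(k)\leq1/2\}$ satisfies $\cS_{\hat k}=\cS$.\\
2). If $\hat k$ minimizes $RR(k)$ over $1\leq k\leq\lfloor(n+1)/2\rfloor$, then $\cS_{\hat k}$ is HSC.
\end{thm}
\begin{proof} See Appendix D. \end{proof}

For Gaussian noise, with $\epsilon=\epsilon_0$ and $m$ as in Lemma~\ref{lem:random}, statement 1) gives exact support recovery with probability at least $1-Ce^{-cn}$ once $\beta_{min}\geq C\sigma\sqrt n$. This holds for all admissible $t$ at once, so no early stopping is needed. The SNR condition involves only $\beta_{min}$.

\subsection{Exact asymptotics and the sharp threshold}
Consider a sequence of Gaussian designs with
\begin{equation}\label{regime}
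p/n\to\infty,\qquad k_0\to\infty,\qquad k_0p/n^2\to\kappa\in(0,\infty).
\end{equation}
Let the magnitudes $|\beta_j|$, $j\in\cS$, lie in a fixed interval $[0,b_{max}]$. Let their empirical law converge to that of a random variable $B$ with $\E B^2>0$. The signal may depend on $X$. Let the noise be zero, or Gaussian and independent of $X$, with $n\sigma^2/k_0\to\nu^2<\infty$.

Define functions $\zeta_t,\rho_t$ on $[0,b_{max}]$ and numbers $\omega_t$ by $\zeta_0(b)=\rho_0(b)=b$, $\omega_0=1$ and
\begin{equation}\label{se}
\begin{aligned}
&N_t=\E\rho_t(B)^2+\nu^2\omega_t^2,\qquad d_t(b)=\frac{\kappa N_t}{\kappa N_t+\zeta_t(b)^2},\\
&\lambda_t=\frac{\nu^2\omega_t+\E[d_t(B)\rho_t(B)B]}{N_t/\chi+\nu^2\omega_t^2+\E[d_t(B)\rho_t(B)^2]},\\
&\zeta_{t+1}(b)=b-\lambda_t\rho_t(b),\qquad\rho_{t+1}(b)=d_t(b)\zeta_{t+1}(b),\qquad\omega_{t+1}=1-\lambda_t\omega_t .
\end{aligned}
\end{equation}
For a function $f$, let $f[\beta]\in\F^{\cS}$ have entries $f(|\beta_j|)\beta_j/|\beta_j|$.

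\begin{thm}\label{thm:se}
For each fixed $t$, we have $N_t>0$ and, in probability,
\[
\frac1{k_0}\big\|z^t_{\cS}-\zeta_t[\beta]\big\|^2\to0,\qquad\frac1n\|z^t_{\cS^c}\|^2\to\kappa N_t .
\]
\end{thm}
\begin{proof} See Appendix E. \end{proof}

For equal magnitudes and no noise, (\ref{se}) reduces to one scalar recursion.

\begin{thm}\label{thm:sharp}
Assume (\ref{regime}), $w=0$ and $|\beta_j|=1$ on $\cS$. Put
\begin{equation}\label{quad}
q_0=1,\qquad q_{t+1}=1+q_t^2/\kappa .
\end{equation}
Then $\zeta_t(1)=q_t/(q_t+\chi)$ and $N_t=(q_t+\chi)^{-2}$ for $t\geq1$. Moreover:\\
1). If $\kappa<4$, then $q_t\to\infty$. With probability tending to one, $\lim_{t\to\infty}z^t=\beta$ for all supports and all phases simultaneously.\\
2). If $\kappa\geq4$, then $q_t$ increases to $(\kappa-\sqrt{\kappa^2-4\kappa})/2\leq2$. Thus, for every fixed $t\geq1$, the limiting amplitude estimate is at most $2/(2+\chi)$, and the limit of $\|z^t_{\cS^c}\|^2/n$ is at least $\kappa/(2+\chi)^2$.
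\end{thm}
\begin{proof} See Appendix F. \end{proof}

\subsection{IAA and other hyperparameter free methods: A discussion}
\begin{remark}
Convex methods such as the square root LASSO need only $O(k_0\log p)$ Gaussian measurements \cite{belloni}. For equal magnitudes, IAA needs more by a factor of order $\sqrt{p/k_0}/\log p$. The members of the SPICE family therefore differ polynomially in sample complexity, although their updates look alike.
\end{remark}

\begin{remark}
A large dynamic range raises the SNR that RRM requires \cite{kk}. For IAA, magnitudes spread over many octaves lower the number of measurements required. If each octave holds at most $cn^2/p$ entries, IAA recovers up to $cn/\log(p/n)$ nonzero entries, which is the usual compressive sensing order.
\end{remark}

\begin{remark}
Several tools in the proofs come from elsewhere. The moment identity behind $I+\chi uu^*$, and the truncation of large weights, are familiar from phase retrieval \cite{wf,twf}. The control of large coordinates through norms of submatrices follows \cite{alpt}. Condition (R3) plays a role similar to expansion in the analysis of Tyler's estimator \cite{fm}. Recursion (\ref{se}) is a state evolution in the sense of \cite{bm}, although its proof uses no Gaussian conditioning.
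\end{remark}

\begin{remark}
The results have three limits. First, they require $p/n$ to be large and do not cover coherent Fourier dictionaries. Second, failure at all iterations is proved for $\keff\,p/n^2\geq C_0$; for equal magnitudes and $4\leq\kappa<C_0$, it is proved only for each fixed iteration count. Third, the failure statements concern the estimate $z^t$. They do not say that its largest entries are wrongly placed.
\end{remark}

\section{Numerical Examples}
The numbers in this section come from the formulas above, not from simulation.

\subsection{Amplitude estimates near the threshold}
Table~\ref{tab:se} lists the limiting estimate of a unit amplitude for complex data. For $\kappa=2$, six iterations nearly remove the bias. For $\kappa=8$, the iterates settle quickly at about half the true amplitude. Small changes between iterations are therefore no evidence of recovery.

\begin{table}[h]
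\centering
\begin{tabular}{|c|cccccc|c|}
\hline
$t$&1&2&3&4&5&6&$t\to\infty$\\
\hline
$\kappa=2$&0.600&0.680&0.765&0.863&0.954&0.995&1\\
$\kappa=4$&0.556&0.582&0.597&0.608&0.615&0.621&$2/3$\\
$\kappa=8$&0.529&0.537&0.539&0.539&0.539&0.539&0.540\\
\hline
\end{tabular}
\caption{The values $\zeta_t(1)=q_t/(q_t+1)$ of Theorem~\ref{thm:sharp}.}
\label{tab:se}
\end{table}

\subsection{An example in which IAA does not converge}
Let $y=(0,1)^T$, $a=(-1,0)^T$ and $b=(1,1)^T$. Let $X$ consist of $y$, five copies of $a$ and five copies of $b$. The estimates on the copies of $a$ and $b$ run through
\[
(0,\,0.5),\quad(0.556,\,0),\quad(0,\,0.607),\quad(0.648,\,0),\ \dots
\]
and approach a cycle of period two. This behaviour survives perturbation, so it does not depend on exactly repeated columns.

\begin{thm}\label{thm:cycle}
For $\F=\mathbb{R}$ and for $\F=\mathbb{C}$, this pair $(X,y)$ has a neighbourhood in $\F^{2\times11}\times\F^2$ on which IAA is well defined and $z^t$ approaches an orbit of exact period two.
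\end{thm}
\begin{proof} See Appendix G. \end{proof}

There is a unitary map that sends $(\cos\varphi,\sin\varphi)$ to $(e^{-i\varphi},e^{i\varphi})/\sqrt2$ for every $\varphi$. By Remark~\ref{rem:inv}, the theorem thus includes a two sensor array with eleven distinct look directions and one noiseless source on the grid.

\section{Conclusion}
On redundant Gaussian designs, IAA recovers a sparse vector when $n^2$ exceeds a constant times $p\,\keff$, and it fails when $n^2$ is below a smaller constant times $p\,\keff$. When it succeeds, it gives finite SNR support recovery and high SNR consistency without signal or noise statistics. Its iterations have an explicit large system limit, and on general designs they need not converge. The corresponding theory for Fourier dictionaries remains open.

\section*{Appendix A: Proof of Lemma \ref{lem:random}}
Write $\Lambda_s=\log(ep/s)$. The function $s\Lambda_s$ increases on $[1,p]$. Let $\alpha>0$ be sufficiently small in terms of $\epsilon$. Taking $c_\epsilon$ small ensures $3m\Lambda_m\leq\alpha n$, and hence $m\leq\alpha n$ and $n\geq1/\alpha$. Taking $C_\epsilon$ large then ensures $n/p\leq\alpha$ and $m\geq1/(\epsilon^2\theta)$.

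\emph{(R1) and (R2).} Obtain $X$ by normalizing the columns of a Gaussian matrix $H$ with entries of variance $1/n$. For fixed $J$ with $|J|=s$, the standard covariance bound \cite[Section 5.4]{vershynin} gives
\[
\|H_J^*H_J-I\|=O\big(\sqrt{(s+t)/n}+(s+t)/n\big)
\]
with probability at least $1-2e^{-t}$. Its proof by nets applies to both fields. Take $t=2s\Lambda_s+\alpha n$. Since $\binom ps\leq e^{s\Lambda_s}$, the bound holds for all $J$ with probability at least $1-2e^{-\alpha n}$. For $s\leq3m$ it is $O(\sqrt\alpha)$. This controls the column norms and gives (R1). For general $s$ it gives (R2) with an absolute $K$.

\emph{(R3).} Put $Y_j=x_jx_j^*-I/n$ and $Z=\sup_{\|A\|\leq1}\frac1p\sum_j|\tr(AY_j)|$, over Hermitian $A$. For such $A$,
\[
\E|\tr(AY_j)|^2\leq\frac{\chi\tr A^2}{n(n+\chi)}\leq\frac2n .
\]
Let $\varepsilon_j$ be independent random signs. Symmetrization and contraction \cite{lt} each cost a factor of two, so
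\[
\E Z\leq\sqrt{2/n}+\frac4p\,\E\Big\|\sum_j\varepsilon_jY_j\Big\|_{\rm nuclear}\leq\sqrt{2/n}+4\sqrt{n/p}\leq\epsilon^2/2 .
\]
Here we used $\|\cdot\|_{\rm nuclear}\leq\sqrt n\|\cdot\|_F$ and $\|Y_j\|_F\leq1$. Changing one column changes $Z$ by at most $2/p$. The bounded differences inequality gives $\mathbb{P}(Z>\epsilon^2)\leq e^{-\epsilon^4p/8}$.

\emph{(R4).} Put $a=n|x_1^*u|^2$ and $b=n|x_1^*u'|^2$. The moments of the uniform law on the sphere give
\[
\E\,ab=\frac n{n+\chi}\big(1+\chi|u^*u'|^2\big),\qquad\E a^3=\E b^3\leq15 .
\]
Also $0\leq ab-\phi(a)\phi(b)\leq\epsilon\,ab(a+b)$. So $\E\phi(a)\phi(b)$ is within $30\epsilon+6/n$ of $1+\chi|u^*u'|^2$. By Hoeffding's inequality, the average in (R4) is within $\epsilon$ of its mean except with probability $2e^{-2\epsilon^6p}$.

Under (R2), $\|X\|^2\leq2Kp/n$, so this average is $O(\epsilon^{-3/2})$-Lipschitz in $u$ and in $u'$. A net of pairs with mesh $c\epsilon^{5/2}$ has at most $(C/\epsilon)^{10n}$ points. As $p\geq n/\alpha$, a union bound proves (R4).

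\emph{Noise.} For fixed $J$ with $|J|=3m$, the chi-square tail bound gives $\|P_Jw\|^2=O(\sigma^2\alpha n)$ except with probability $e^{-2\alpha n}$. There are at most $e^{\alpha n}$ such sets. Also $\|w\|^2\geq n\sigma^2/2$ except with probability $e^{-cn}$. Outside these events, $\|X_J^*w\|\leq2\|P_Jw\|=O(\sqrt\alpha\|w\|)$ for all $|J|\leq3m$. \hfill$\square$

\section*{Appendix B: Proof of Lemma \ref{lem:structure}}
We first prove a bound for weighted covariance matrices and a description of one IAA step. In both, $X$ is $(m,\epsilon)$-regular and $\epsilon$ is below a small absolute constant.

\begin{lemma}\label{lem:weights}
Let $u$ be a unit vector, and let $0\leq g_j\leq\min(25|x_j^*u|^2,\epsilon\theta)$ for all $j$. Suppose that $\big|g_j-|x_j^*u|^2\big|\leq5\epsilon|x_j^*u|^2$ for all but $5\epsilon p$ indices. Then
\[
\sum_jg_jx_jx_j^*=\theta\big(I+\chi uu^*+O(\sqrt\epsilon)\big).
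\]
\end{lemma}
\begin{proof}
Fix a unit vector $u'$, and put $a_j=n|x_j^*u|^2$ and $b_j=n|x_j^*u'|^2$. It suffices to show that
\begin{equation}\label{goal}
\frac1p\sum_jng_jb_j=1+\chi|u^*u'|^2+O(\sqrt\epsilon).
\end{equation}
By (R2), $\sum a_j$ and $\sum b_j$ are at most $2Kp$. Let $J$ consist of the exceptional indices and those with $\max(a_j,b_j)>1/\epsilon$. Then $|J|=O(\epsilon p)$.

Outside $J$, we have $ng_jb_j=(1+O(\epsilon))\phi(a_j)\phi(b_j)$. On $J$, both $ng_jb_j$ and $\phi(a_j)\phi(b_j)$ are at most $25\min(a_j,\epsilon p/n)b_j$, because $1/\epsilon\leq\epsilon p/n$. So (\ref{goal}) follows from (R4) once we show that
\begin{equation}\label{tail}
\sum_{j\in J}\min(a_j,\epsilon p/n)\,b_j=O(\sqrt\epsilon\,p).
\end{equation}
List $J$ as $j_1,j_2,\dots$ in decreasing order of $a_j$. Applying (R2) to the first $i$ indices gives
\[
\min(a_{j_i},\epsilon p/n)\leq\alpha_i:=\min\big(\epsilon p/n,\ K(n/i+\Lambda_i)\big),\qquad\sum_{l\leq i}b_{j_l}\leq Kn+K\sum_{l\leq i}\Lambda_l .
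\]
The $\alpha_i$ are nonincreasing. Summation by parts bounds the sum in (\ref{tail}) by $Kn\alpha_1+K\sum_{i\leq|J|}\alpha_i\Lambda_i$. Now $n\alpha_1\leq\epsilon p$ and $\alpha_i\leq\sqrt{K\epsilon p/i}+K\Lambda_i$. Since $|J|=O(\epsilon p)$, the total is $O(\epsilon p\log^2(1/\epsilon))$. This proves (\ref{tail}).
\end{proof}

\begin{lemma}\label{lem:step}
There is an absolute $\delta_0>0$ with the following property. Let $w$ be spread and $\epsilon\leq\delta\leq\delta_0$. Let $z\in\F^p$, $\tau>0$, a unit vector $u$ and a set $T\supseteq\cS$ with $|T|\leq2m$ satisfy
\[
\|M-I-\chi uu^*\|\leq\delta,\qquad\text{where}\quad M=\tau^{-1}\sum_{j\notin T}|z_j|^2x_jx_j^* .
\]
Then $R=\sum_j|z_j|^2x_jx_j^*$ is invertible. Let $z^+$ be the IAA update of $z$, and put
\[
A=\tau R^{-1},\quad\bar s=\tfrac1n\tr A,\quad r'=Ay,\quad\xi=X_T^*r',\quad v=X_T^*u,\quad\ell=\chi u^*r' .
\]
Let $D$ be diagonal with entries $D_j=\tau/(\tau+|z_j|^2)$, $j\in T$. Then $\|A\|\leq(1-\delta)^{-1}$, $\bar s=1+O(\delta)$, $x_j^*Ax_j\geq1/4$ for $j\notin T$, and
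\begin{align}
\xi&=D(\beta_T-\ell v)+O(\delta\|r'\|),\label{E1}\\
z_T^+&=\beta_T-\ell v+O(\|v\circ\xi\|+\delta\|r'\|),\label{E2}\\
r'&=w+X_T\xi-\ell(u-X_Tv)+O(\delta\|r'\|),\label{E3}\\
\ell&=\frac{u^*w+v^*D\beta_T}{1/\chi+1-\|v\|^2+v^*Dv}+O(\delta\|r'\|).\label{E4}
\end{align}
The denominator in (\ref{E4}) is at least $0.4$.
\end{lemma}
\begin{proof}
Put $G=D^{-1}-I$. Then $R/\tau=M+X_TGX_T^*\succeq(1-\delta)I$, which gives invertibility and the bound on $\|A\|$. This matrix is within $\delta$ of the identity plus a positive semidefinite matrix of rank at most $2m+1\leq3\epsilon n$. Hence $\bar s=1+O(\delta)$.

For each $j$ define
\[
\pi_j=\min_{g:\,x_j^*g=1}\Big(g^*Mg+\tau^{-1}\sum_{i\in T\setminus\{j\}}|z_i|^2|x_i^*g|^2\Big).
\]
Recall that $1/(x_j^*Ax_j)=\min\{g^*A^{-1}g:x_j^*g=1\}$. This equals $\pi_j$ for $j\notin T$, and $\pi_j+|z_j|^2/\tau$ for $j\in T$. Every feasible $g$ has $\|g\|\geq1$. By (R1), the feasible vector $g=P^\perp_{T\setminus\{j\}}x_j/\|P^\perp_{T\setminus\{j\}}x_j\|^2$ equals $x_j+O(\epsilon)$, and it makes the sum over $i$ vanish. Therefore
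\begin{equation}\label{pi}
1-\delta\leq\pi_j\leq1+\chi|x_j^*u|^2+O(\delta)\leq4 .
\end{equation}

The equation $A^{-1}r'=y$ reads
\begin{equation}\label{normal}
Mr'=w+X_T(\beta_T-G\xi).
\end{equation}
Apply $P_T^\perp$. Since $w$ is spread, $\|P_T^\perp w\|\geq\|w\|/2$, and so $\|w\|=O(\|r'\|)$. Next apply $X_T^\dagger=X_T^*+O(\epsilon)$ to (\ref{normal}). Using $Mr'=r'+\ell u+O(\delta\|r'\|)$ and $\|X_T^*w\|\leq\epsilon\|w\|$, we get
\begin{equation}\label{key}
\beta_T-G\xi=\xi+\ell v+O(\delta\|r'\|).
\end{equation}
Solving for $\xi$ gives (\ref{E1}), as $\|D\|\leq1$.

For $j\in T$, we have $z_j^+=((I+G)\xi)_j+(\pi_j-1)\xi_j$. By (\ref{pi}), $|\pi_j-1|\leq2|v_j|+O(\delta)$. Together with (\ref{key}), this gives (\ref{E2}). Substituting (\ref{key}) in (\ref{normal}) gives (\ref{E3}). Multiplying (\ref{E3}) by $u^*$ gives
\[
\ell/\chi=u^*w+v^*\xi-\ell(1-\|v\|^2)+O(\delta\|r'\|).
\]
Insert (\ref{E1}) and use $\|v\|^2\leq1+\epsilon$ to obtain (\ref{E4}).
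\end{proof}

We now prove Lemma~\ref{lem:structure} by induction. Suppose that statement 2) holds at time $t$ with $\delta\leq\delta_0$. Apply Lemma~\ref{lem:step} to $z^t,\tau_t,u_t,T_t$, and define
\begin{equation}\label{rnext}
r_{t+1}=r'/\bar s .
\end{equation}
By (R1) and the spread condition,
\begin{equation}\label{ynorm}
\|y\|^2\geq(1-2\epsilon)(\|\beta\|^2+\|w\|^2)>0 ,
\end{equation}
so $r_{t+1}\neq0$. The update can be written as
\begin{equation}\label{ratio}
z_j^{t+1}=\frac{\bar s}{x_j^*Ax_j}\,x_j^*r_{t+1}.
\end{equation}
For small $\delta_0$, the factor in (\ref{ratio}) is at least $1/2$ for all $j$, and at most $5$ for $j\notin T_t$. By (\ref{E2}), $\|(z^{t+1}-\beta)_{T_t}\|=O(\|r_{t+1}\|)$. These facts and (R1) give statement 1) at time $t+1$, with an absolute $C_1$.

Suppose that $T_{t+1}\setminus\cS$ contained $m$ indices. Statement 1) would then give $C_1^2\geq m\epsilon\theta\geq1/\epsilon$, which is false for small $\epsilon_0$. Hence $|T_{t+1}|\leq2m$.

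Put $g_j=|z_j^{t+1}|^2/\|r_{t+1}\|^2$ for $j\notin T_t\cup T_{t+1}$, and $g_j=0$ otherwise. Then $g_j\leq\min(25|x_j^*u_{t+1}|^2,\epsilon\theta)$. By (R3) and Markov's inequality, $|x_j^*Ax_j-\bar s|\leq\epsilon$ for all but $2\epsilon p$ indices. Also $|T_t\cup T_{t+1}|\leq4m\leq\epsilon p$. So by (\ref{ratio}), Lemma~\ref{lem:weights} applies with $u=u_{t+1}$. By (R1), the indices in $T_t\setminus T_{t+1}$ add a matrix of norm at most $2\epsilon\tau_{t+1}$. This proves (\ref{bulk}) at time $t+1$ with error $C_2\sqrt\epsilon$, for an absolute $C_2\geq1$.

Neither $C_1$ nor $C_2$ depends on the error at time $t$, provided that this error is at most $\delta_0$. This is the purpose of the normalization (\ref{rnext}). Choosing $\epsilon_0$ with $C_2\sqrt{\epsilon_0}\leq\delta_0$ closes the induction.

At $t=0$ we have $z^0=X^*y$ and $r_0=y$. Statement 1) follows from (R1) and (\ref{ynorm}). Statement 2) follows as above, with the factor in (\ref{ratio}) equal to one and $T_{-1}=\emptyset$.

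Finally, the trace of (\ref{bulk}) gives $\sum_{j\notin T_t}|z_j^t|^2=(1+O(\delta))n\tau_t$. The indices in $T_t$ add at most $C_1^2\|r_t\|^2=C_1^2(n/p)\,n\tau_t$ to either quantity in statement 3). \hfill$\square$

\section*{Appendix C: Proof of Theorem \ref{thm:main}}
Fix $t$ and use the notation of Lemma~\ref{lem:step}, with $r=r_t$. Put $E_t=\|(z^t-\beta)_{\cS}\|$, so that $E_t\leq C_1\|r_t\|$.

\emph{Statement 1).} Let $L\geq2$ be a constant to be chosen, and put $c_0=L^{-6}$. For this step we assume only that
\begin{equation}\label{local}
\theta\,k_\beta(\tau_t)\leq c_0 .
\end{equation}
Let $U$ be the set of large entries that are currently underestimated:
\[
U=\{j\in\cS:\ |\beta_j|>L\sqrt\tau,\ |z_j|<|\beta_j|/2\}.
\]
For $j\in\cS\setminus U$, we have $D_j\leq(1+L^2)\tau/(\tau+|\beta_j|^2)$. Hence
\[
\|(D\beta_T)_{\cS\setminus U}\|^2\leq\tfrac14(1+L^2)^2\,\tau\,k_\beta(\tau)\leq\|r\|^2/L^2 .
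\]
On $U$, we have $\|\beta_U\|\leq2E_t$. Statement 1) of Lemma~\ref{lem:structure} also gives, for $j\in U$,
\[
|v_j|D_j\leq\frac{2|z_j|D_j}{\|r\|}\leq\frac{\sqrt\tau}{\|r\|}\leq\frac{|\beta_j|}{L\|r\|}.
\]
Combining the two parts, and using the Cauchy--Schwarz inequality on $\cS\setminus U$,
\begin{equation}\label{twobounds}
\|D\beta_T\|\leq\frac{\|r\|}L+2E_t,\qquad\sum_{j\in T}|v_j|D_j|\beta_j|\leq\frac{\|v\|\|r\|}{L}+\frac{4E_t^2}{L\|r\|}=O\Big(\frac{\|r\|}L\Big).
\end{equation}
By (\ref{E4}) and (\ref{twobounds}),
\[
|\ell|=O(\|w\|+\|r\|/L+\delta\|r'\|).
\]
By (\ref{E1}) and (\ref{twobounds}), the same bound holds for $\|v\circ\xi\|$. By (\ref{E1}) and (\ref{E3}),
\[
\|r'\|=O(\|w\|+\|D\beta_T\|+|\ell|+\delta\|r'\|).
\]
For small $\epsilon_0$, the terms $\delta\|r'\|$ can be absorbed on the left. In particular, $\|r'\|=O(\|w\|+\|r\|)$. Using (\ref{rnext}) and (\ref{E2}), we obtain an absolute $C_3$, independent of $L$, such that
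\[
\|r_{t+1}\|\leq C_3\big(E_t+\|r_t\|/L+\|w\|\big),\qquad E_{t+1}\leq C_3\big((1/L+\delta)\|r_t\|+\|w\|\big).
\]
Put $V_t=\|r_t\|+2C_3E_t$. Choose $L$ large and $\epsilon_0$ small, so that $C_3/L+2C_3^2(1/L+\delta)\leq1/2$. Then (\ref{local}) implies
\begin{equation}\label{contract}
V_{t+1}\leq V_t/2+C\|w\| .
\end{equation}
If $\theta\keff\leq c_0$, then (\ref{local}) holds at every $t$. Since $V_0=O(\|\beta\|+\|w\|)$, we get $\|r_t\|=O(2^{-t}\|\beta\|+\|w\|)$. Statements 1) and 3) of Lemma~\ref{lem:structure} now give (\ref{upper}).

\emph{Statement 2).} Let $\tau_*$ maximize $k_\beta$. Every summand of $k_\beta$ increases on $(0,\beta_{min}^2]$, so $\tau_*\geq\beta_{min}^2$. We show by induction that
\begin{equation}\label{floor}
\|r_t\|^2\geq c_1\keff\,\tau_*
\end{equation}
for an absolute $c_1>0$. We take $C_0\geq\max(1/c_1,2C_1^2)$, so that (\ref{floor}) implies $\tau_t\geq\tau_*$. For $t=0$, (\ref{ynorm}) gives $\|y\|^2\geq\|\beta\|^2/2\geq\keff\tau_*/8$.

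Suppose that $\tau=\tau_t\geq\tau_*$. At most $E_t^2/\tau\leq C_1^2/\theta\leq\keff/2$ indices in $\cS$ have $|z_j-\beta_j|^2>\tau$. For the others, $\tau+|z_j|^2\leq3(\tau+|\beta_j|^2)$, and so
\[
D_j|\beta_j|\geq\frac{\tau|\beta_j|}{3(\tau+|\beta_j|^2)}\geq\frac{\tau_*|\beta_j|}{3(\tau_*+|\beta_j|^2)} .
\]
Each summand of $k_\beta(\tau_*)$ is at most one. Squaring and summing therefore gives $\|D\beta_T\|^2\geq\keff\tau_*/72$. On the other hand, (\ref{E1}) gives
\[
\|D\beta_T\|\leq\|\xi\|+|\ell|\|v\|+O(\delta\|r'\|)=O(\|r_{t+1}\|).
\]
This proves (\ref{floor}) at time $t+1$, with $c_1$ independent of $C_0$. Statement 3) of Lemma~\ref{lem:structure} gives (\ref{lower}). \hfill$\square$

\section*{Appendix D: Proof of Theorem \ref{thm:hsc}}
Suppose that $\|z^t-\beta\|_\infty<\beta_{min}/2$. Then $\cS_{k_0}=\cS$, and (R1) gives
\begin{equation}\label{resid}
\|P^\perp_{\cS_k}y\|\geq\sqrt{1-\epsilon}\,\beta_{min}-\|w\|\quad(k<k_0),\qquad P^\perp_{\cS_k}y=P^\perp_{\cS_k}w\quad(k\geq k_0).
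\end{equation}

In statement 1), the supposition follows from (\ref{upper}). By (\ref{resid}), $RR(k_0)\leq1/2$. Since $w$ is spread, $\|P_J^\perp w\|\geq0.9\|w\|$ for $|J|\leq m$. Thus $RR(k)\geq0.9$ for $k_0<k\leq m$, and $\hat k=k_0$.

For statement 2), note that $R_0,\dots,R_{t-1}$ are invertible at $y=X\beta$. So $z^t$ is a continuous function of $y$ near $X\beta$. By (\ref{upper}) with $w=0$, the supposition holds for every sufficiently small $w$, spread or not.

Write $w=\sigma g$ with $g$ standard Gaussian, and let $\sigma\to0$ with $g$ fixed. By (\ref{resid}), $RR(k_0)\to0$, while $RR(k)$ stays bounded away from zero for $k<k_0$. For $k>k_0$,
\[
RR(k)\geq\min_{|J|<n}\|P_J^\perp g\|/\|g\| .
\]
This bound is almost surely positive and does not depend on $\sigma$. So almost surely $\cS_{\hat k}=\cS$ for all small $\sigma$, which implies HSC. \hfill$\square$

\section*{Appendix E: Proof of Theorem \ref{thm:se}}
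Under (\ref{regime}), we have $p/n\to\infty$ and $p=o(n^2)$. So Lemma~\ref{lem:random} applies eventually for each fixed $\epsilon$. A diagonal argument gives $\epsilon=\epsilon_n\to0$ and $m=m_n$ such that, with probability tending to one, $X$ is $(m,\epsilon)$-regular, $w$ is spread and $\|w\|^2/k_0=\nu^2+o(1)$. Also $k_0\sim\kappa/\theta$, so $k_0\leq m$ eventually. The rest of the proof is deterministic on these events.

We prove by induction on $t$ that $\rho_t$ and $\zeta_t$ are continuous, that $N_t>0$, and that
\begin{equation}\label{ansatz}
r_t=X_{\cS}\,\rho_t[\beta]+\omega_tw+o(\sqrt{k_0}),\qquad z^t_{\cS}=\zeta_t[\beta]+o(\sqrt{k_0}).
\end{equation}
For $t=0$ this follows from $r_0=y$, $z^0=X^*y$, (R1) and the spread condition.

Assume the claim at time $t$, and use the notation of Lemma~\ref{lem:step}. Extend vectors on $\cS$ by zeros to $T=T_t$. By (R1) and the spread condition,
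\[
\frac{\|r_t\|^2}{k_0}\to N_t,\qquad\tau_t\to\kappa N_t,\qquad v=\frac{\rho_t[\beta]}{\|r_t\|}+o(1),\qquad u-X_Tv=\frac{\omega_tw}{\|r_t\|}+o(1).
\]
Since $\rho_t$ is bounded and $k_0\to\infty$, we have $\|v\|_\infty\to0$. Also $\|r'\|=O(\|y\|)$, and $\|y\|/\sqrt{k_0}$ is bounded. Hence all the error terms in (\ref{E1})--(\ref{E4}) are $o(\sqrt{k_0})$.

The map $z\mapsto\tau_t/(\tau_t+|z|^2)$ has bounded Lipschitz constant, because $\kappa N_t>0$. So $Df[\beta]=(d_tf)[\beta]+o(\sqrt{k_0})$ for every fixed continuous $f$. Therefore
\begin{align*}
\frac{\|r_t\|}{k_0}\big(u^*w+v^*D\beta_T\big)&\to\nu^2\omega_t+\E[d_t(B)\rho_t(B)B],\\
\frac{\|r_t\|^2}{k_0}\big(1/\chi+1-\|v\|^2+v^*Dv\big)&\to N_t/\chi+\nu^2\omega_t^2+\E[d_t(B)\rho_t(B)^2].
\end{align*}
By (\ref{E4}), $\ell/\|r_t\|\to\lambda_t$. Then (\ref{E2}), (\ref{E1}) and (\ref{E3}) give, in this order and up to errors $o(\sqrt{k_0})$,
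\[
z^{t+1}_T=\zeta_{t+1}[\beta],\qquad\xi=\rho_{t+1}[\beta],\qquad r'=X_{\cS}\,\rho_{t+1}[\beta]+\omega_{t+1}w .
\]
Since $\bar s\to1$, this is (\ref{ansatz}) at time $t+1$.

Suppose that $N_{t+1}=0$. Then $r'=o(\sqrt{k_0})$, so $\ell=o(\sqrt{k_0})$ and $\lambda_t=0$. But then $N_{t+1}\geq\E[d_t(B)^2B^2]>0$, a contradiction. This completes the induction. The limit of $\|z^t_{\cS^c}\|^2/n$ follows from statement 3) of Lemma~\ref{lem:structure}. \hfill$\square$

\section*{Appendix F: Proof of Theorem \ref{thm:sharp}}
Here $B=1$ and $\nu=0$. Evaluate all functions at $b=1$. Then $N_t=\rho_t^2$, and (\ref{se}) gives $\lambda_t\rho_t=\chi d_t/(1+\chi d_t)$. Hence
\[
\zeta_{t+1}=\frac1{1+\chi d_t},\qquad\rho_{t+1}=\frac{d_t}{1+\chi d_t}.
\]
The ratio $q_t=\zeta_t/\rho_t$ therefore satisfies $q_0=1$ and $q_{t+1}=1/d_t=1+q_t^2/\kappa$. The formulas for $\zeta_t$ and $N_t$ follow.

If $\kappa\geq4$, the increasing map $q\mapsto1+q^2/\kappa$ has smallest fixed point $(\kappa-\sqrt{\kappa^2-4\kappa})/2\in(1,2]$. The sequence $q_t$ increases to it, which proves statement 2).

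If $\kappa<4$, then $q_{t+1}-q_t\geq1-\kappa/4$. So $q_t\to\infty$ and $N_t\to0$. It remains to pass from fixed $t$ to all $t$. Since $k_\beta(\tau)\leq4k_0\tau$ and $\theta k_0<4$ for large $n$, condition (\ref{local}) holds whenever $\tau_t\leq c_0/16$. With $V_t$ as in Appendix C,
\[
\tau_t\leq\theta V_t^2\leq(1+2C_1C_3)^2\tau_t .
\]
Choose a fixed $t_1$ with $(1+2C_1C_3)^2\kappa N_{t_1}<c_0/16$. By Appendix E, $\theta V_{t_1}^2\leq c_0/16$ for large $n$. By induction, (\ref{local}) and (\ref{contract}) then hold for all $t\geq t_1$. As $w=0$, we get $V_t\to0$ and $z^t\to\beta$.

The argument applies to every sequence of regular matrices with $\epsilon_n\to0$ and every sequence of such signals. It is therefore uniform in the support and the phases. \hfill$\square$

\section*{Appendix G: Proof of Theorem \ref{thm:cycle}}
Let $G_0$, $G_a$ and $G_b$ be the sums of $|z_j|^2$ over the column $y$, the copies of $a$ and the copies of $b$. Note that $y=a+b$. By Remark~\ref{rem:inv}, the update may be computed in the basis $a,b$. There $y=(1,1)^T$ and
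\[
R=\begin{pmatrix}G_a+G_0&G_0\\G_0&G_b+G_0\end{pmatrix}.
\]
When $R$ is invertible, the new estimates are $1$ on the column $y$, $G_b/(G_b+G_0)$ on each copy of $a$, and $G_a/(G_a+G_0)$ on each copy of $b$.

So the update maps into the real affine plane $\Pi$ of vectors with values $1,s,s'$ on the three groups. On $\Pi$ it acts by
\[
(s,s')\mapsto(f(s'),f(s)),\qquad f(s)=\frac{5s^2}{1+5s^2}.
\]
The function $f$ increases on $[0,\infty)$. Its fixed points are $0$ and $s_\pm=(1\pm1/\sqrt5)/2$, and $f(s)>s$ on $(s_-,s_+)$. Step 1 of IAA gives the point $(0,1/2)$ of $\Pi$, and $s_-<1/2<s_+$. Hence the iterates approach the cycle $(0,s_+)\leftrightarrow(s_+,0)$. Along the orbit and on the cycle, $G_0=1$ and $G_a+G_b>0$, so $R$ is invertible.

Wherever $R$ is invertible, the update is a smooth function of the real and imaginary parts of $(z,X,y)$. For the unperturbed data its image lies in $\Pi$. So the nonzero eigenvalues of the Jacobian of its second iterate, at a point of the cycle, are those of the restriction to $\Pi$. That restriction has eigenvalues
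\[
f'(0)^2=0\qquad\text{and}\qquad f'(s_+)^2=\Big(\frac2{5s_+}\Big)^2<1 .
\]
Hence, in a suitable norm, the second iterate is a contraction of a small closed ball around the cycle point $(0,s_+)$ into its interior. Take the ball small enough to be disjoint from its image under one update. The orbit enters the interior of the ball after finitely many steps.

All these properties persist under small changes of $(X,y)$. So for nearby data the even and odd iterates converge to two different points. \hfill$\square$

\end{document}
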